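# Minimizing sequences in convex vector optimization: a dichotomy for dual objective spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the efficient infimum of a vector optimization problem can be approached by a minimizing sequence. The objective space is the dual of a separable Banach space $V$. It carries the weak-∗ topology and a weak-∗ closed normal ordering cone, whose interior may be empty. We prove that all convex problems bounded below have minimizing sequences if and only if every element of $V^{**}$ is majorized by an element of $V$. Under this condition every point of the efficient infimum is reached. If it fails, there are linear problems in which the passage to sequential limits must be repeated any prescribed countable number of times, and membership in the efficient infimum is not a Borel property of the constraints. It follows that the dual of every non-reflexive Banach space contains convex sets of every countable order, limit ordinals included.

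## 1. Introduction

This paper concerns the first step of the direct method, the choice of a minimizing sequence. For a scalar problem this step needs no justification. The classical existence theorems of vector optimization avoid it by assuming some compactness or completeness of the image set (see [3, 6, 10]). For problems whose image need not be closed, Kogut, Manzo and Nechay [9] proposed the formulation

$$\text{Realize }\ \operatorname{Inf}^{\Lambda,\tau}_{x\in X_\partial} f(x). \tag{1.1}$$

Here $f$ takes values in a dual space $Y=V^*$ ordered by a cone $\Lambda$. The efficient infimum consists of the minimal elements of the closure of $f(X_\partial)$ in the weak-∗ topology $\tau$. Well-posedness and generalized solutions are defined in [9] through sequences whose values converge to this infimum, and the existence proofs there select such sequences.

This selection is possible when $V$ is separable and the image is norm bounded. A lower bound for $f$, however, does not bound its norm, and a non-convex problem may have no minimizing sequence even when $Y$ is a Hilbert space (Example 3). For convex problems bounded below, standard arguments give such sequences in two cases: when $V$ is reflexive, and when the cone of weights in $V$ has an interior point. Neither case covers objectives in $L^\infty(\Omega)$, in the measures on an open set, or in $L^p$ spaces of measure-valued functions.

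We settle the question for every separable $V$ and every $\tau$-closed normal cone $\Lambda$. Call $V$ *cofinal* in $V^{**}$ if each element of $V^{**}$ is majorized on $\Lambda$ by an element of $V$. There are only two possibilities.

- If $V$ is cofinal, then every point of the efficient infimum of every convex problem bounded below is reached by a minimizing sequence, with an a priori norm bound (Theorem 1).
- If $V$ is not cofinal, the step fails already for linear problems on $\ell^2$, and no fixed countable number of passages to sequential limits repairs it. Moreover, for one fixed linear objective and one fixed point, the constraints under which this point lies in the efficient infimum form a complete coanalytic set (Theorem 2).

The closest earlier work concerns weak-∗ derived sets, introduced by Mazurkiewicz and Banach [2] and surveyed in [11]. The *order* of a convex set is the number of derivations needed to obtain its weak-∗ closure. In the dual of any non-reflexive space, Ostrovskii [12] found a convex set of order greater than one. Silber [14] obtained all finite orders and the order $\omega+1$, and Ostrovskii [13] then obtained all countable successor orders. These sets are not required to lie in a given cone, and under that requirement reflexivity is no longer the dividing line.

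A countable limit ordinal is never the order of a linear subspace (see [11]). Whether it can be the order of a convex set has, as far as we know, remained open. Corollary 2 shows that every countable limit ordinal occurs, in the dual of every non-reflexive space.

Some of our tools come from this literature. Convex hulls of vectors indexed by a tree, with growing coefficients, are used in [13, 14]. The connection between weak-∗ closures, well-founded trees and coanalytic sets is known for subspaces [5, 8], and the upward closure of a tree is a device from [5]. The new ingredients are the cofinality criterion, the use of the order to control all derived sets (Lemma 2), and an unbounded polygonal infimum whose vertices are reached at independently prescribed steps.

## 2. Notation and Preliminaries

Let $V$ be a separable real Banach space, let $Y=V^*$, and let $\tau$ be the weak-∗ topology of $Y$. We write $B_V$ and $B_Y$ for the closed unit balls. Throughout, $\Lambda\subset Y$ is a $\tau$-closed convex cone, and $y\le z$ means $z-y\in\Lambda$. We assume that $\Lambda$ is *normal*: for some $\gamma\ge1$,

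$$0\le y\le z\ \Longrightarrow\ \|y\|\le\gamma\|z\|. \tag{2.1}$$

Hence $\Lambda$ is pointed and order intervals are $\tau$-compact. The natural cone of any dual Banach lattice has these properties.

Let $K=\{v\in V:\langle y,v\rangle\ge0\ \ \forall y\in\Lambda\}$ be the cone of weights, so that $\Lambda=K^*$. Take a dense sequence $\{v_i\}$ in $K\cap B_V$. Then $\lambda_0=\sum_i2^{-i}v_i$ is strictly positive on $\Lambda\setminus\{0\}$.

We regard $V$ as a subspace of $V^{**}=Y^*$. For $\varphi,\psi\in V^{**}$ we write $\varphi\preceq\psi$ if $\varphi\le\psi$ on $\Lambda$, and we put $\Lambda^+=\{\varphi:0\preceq\varphi\}$. We use three standard facts.

**(F1)** Closed balls of $Y$ are $\tau$-compact and metrizable, and $\tau$-convergent sequences are bounded.

**(F2)** A convex sequentially $\tau$-closed subset of $Y$ is $\tau$-closed (Krein–Šmulian).

**(F3)** If $p:\Lambda\to\mathbb R$ is superadditive and positively homogeneous, and $p\le M\|\cdot\|$ with $M\geq 0$, then $p\le\psi$ on $\Lambda$ for some $\psi\in V^{**}$ with $\|\psi\|\le M$ (the sandwich form of Hahn–Banach).

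Applying (F3) to $p(y)=\sup\{\varphi(z):0\le z\le y\}$, we obtain

$$\forall\varphi\in V^{**}\ \ \exists\psi\in\Lambda^+:\qquad \varphi\preceq\psi,\quad\|\psi\|\le\gamma\|\varphi\|. \tag{2.2}$$

**Definition 1** (see [9]). The *efficient infimum* $\operatorname{Inf}S$ of $S\subset Y$ is the set of all $y$ with $\operatorname{cl}_\tau S\cap(y-\Lambda)=\{y\}$.

If $S$ is non-empty and bounded below, then $\operatorname{Inf}S\neq\emptyset$. Indeed, for $z\in S$ one can minimize $\lambda_0$ over the compact set $\operatorname{cl}_\tau S\cap(z-\Lambda)$.

**Definition 2** (see [11]). The *derived sets* of $S\subset Y$ are $S^{(0)}=S$,

$$S^{(1)}=\bigcup_{r>0}\operatorname{cl}_\tau(S\cap rB_Y),\qquad S^{(\alpha+1)}=(S^{(\alpha)})^{(1)},$$

and $S^{(\alpha)}=\bigcup_{\beta<\alpha}S^{(\beta)}$ for limit $\alpha$. The *order* of a convex set $S$ is the least $\alpha$ with $S^{(\alpha)}=\operatorname{cl}_\tau S$.

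By (F1), $S^{(1)}$ is the set of $\tau$-limits of sequences in $S$. If $S$ is convex, then $S^{(\omega_1)}$ is convex and sequentially closed. So (F2) gives

$$\operatorname{cl}_\tau S=S^{(\omega_1)}. \tag{2.3}$$

**Definition 3.** The space $V$ is *cofinal* in $V^{**}$ if for every $\varphi\in V^{**}$ there is $v\in V$ with $\varphi\preceq v$.

Cofinality implies that $\tau$-null sequences in $\Lambda$ are weakly null. For Banach lattices the latter is called the positive Grothendieck property (see [15]).

*Example 1.* Suppose that $B_V\subset W-K$ for a weakly compact set $W\subset V$. The set $W-\Lambda^+$ is weak-∗ closed in $V^{**}$, so by Goldstine's theorem it contains the unit ball of $V^{**}$. Thus $V$ is cofinal.

This covers reflexive spaces and spaces in which $K$ has an interior point, such as $C(\overline\Omega)$ for a bounded domain $\Omega$. It also covers

$$V=L^q(0,1;C(\overline\Omega)),\qquad 1<q<\infty,$$

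which belongs to neither class. Here $v(t,\cdot)\le\|v(t,\cdot)\|_\infty$, so one can take for $W$ the unit ball of $L^q(0,1)$.

*Example 2.* A Banach lattice with order continuous norm is an ideal in its bidual [1]. It is therefore cofinal only if it is reflexive. In particular, $L^1(\Omega)$ and $c_0$ are not cofinal. Neither is $C_0(\Omega)$, since the total mass functional has no majorant vanishing at the boundary. The space $c$ of convergent sequences is cofinal by Example 1. Hence the ordered space $\ell^1$ falls on either side, according to the choice of $\tau$.

**Lemma 1.** *If $V$ is cofinal, there is $C\ge1$ such that every $\varphi\in V^{**}$ has a majorant $v\in V$ with $\|v\|\le C\|\varphi\|$.*

*If $V$ is not cofinal, there is $\varphi\in\Lambda^+$ with the following property. For every $M>0$ there exist $q_k,r\in\Lambda$ such that*

$$q_k\xrightarrow{\tau}r,\qquad\|r\|\le1/M,\qquad\varphi(q_k)\ge M\quad\forall k\in\mathbb N. \tag{2.4}$$

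*Proof.* Let $D$ be the norm closure of $B_V-\Lambda^+$ in $V^{**}$.

Suppose first that $\bigcup_nnD=V^{**}$, which certainly holds if $V$ is cofinal. By Baire's theorem, $D\cap(-D)$ contains a ball about the origin, say of radius $1/\kappa$ with $\kappa\geq1$. So every $\varphi$ satisfies $\varphi\preceq v_1+\varphi_1$ with $v_1\in V$, $\|v_1\|\le\kappa\|\varphi\|$ and $\|\varphi_1\|\le\|\varphi\|/2$. Iterating gives $\varphi\preceq\sum_iv_i$. Thus $V$ is cofinal and we may take $C=2\kappa$.

Now let $V$ be not cofinal. By the above, some $\varphi$ lies outside $\bigcup_nnD$. Since $D-\Lambda^+=D$, the same is true of every majorant of $\varphi$. By (2.2) we may assume $\varphi\in\Lambda^+$.

Fix $n\ge2M^2$ and strictly separate $\varphi$ from $nD$ by some $\Phi\in Y^{**}$. Then

$$\Phi\ge0\ \text{ on }\Lambda^+,\qquad\Phi(\varphi)>n\|r\|,\quad\text{where } r=\Phi|_V\in Y.$$

Normalize so that $\Phi(\varphi)=2M$. Then $\|r\|\le1/M$.

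Let $\chi\in V^{**}$ and $h=\sup\chi(\Lambda\cap B_Y)$. By (F3), $\chi$ has a majorant of norm at most $h$, so $\Phi(\chi)\le h\|\Phi\|$. By the separation theorem, $\Phi$ lies in the $\sigma(Y^{**},Y^*)$-closure of $\Lambda\cap\|\Phi\|B_Y$. As $V$ is separable, this bounded set contains a sequence with $q_k\xrightarrow{\tau}r$ and $\varphi(q_k)\to2M$. In particular $r\in\Lambda$. Discarding finitely many terms gives (2.4). □

## 3. The setting of convex problems and existence of minimizing sequences

Let $X_\partial$ be a non-empty set and let $f:X_\partial\to Y$. The efficient infimum in (1.1) is $\operatorname{Inf}f(X_\partial)$.

**Definition 4.** The problem (1.1) is *convex* if its upper image $f(X_\partial)+\Lambda$ is convex. It is *bounded below* if $f(X_\partial)\subset b+\Lambda$ for some $b\in Y$.

In particular, the problem is convex if $X_\partial$ is convex and $f$ is $\Lambda$-*convex*, that is, $f(tx+(1-t)x')\le tf(x)+(1-t)f(x')$ for $t\in[0,1]$.

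**Definition 5** (see [9]). A sequence $\{x_k\}\subset X_\partial$ is *minimizing* if $f(x_k)\xrightarrow{\tau}y$ for some $y\in\operatorname{Inf}f(X_\partial)$. We then say that it *reaches* $y$. If $X_\partial$ carries a topology $\sigma$, the $\sigma$-limit of a minimizing sequence is a *generalized solution*. A point $x$ with $f(x)\in\operatorname{Inf}f(X_\partial)$ is an *efficient solution*.

*Example 3.* Let $Y=\ell^2$ with its natural cone and unit vectors $\delta_n$. On the compact set $X_\partial=\{0\}\cup\{1/n:n\in\mathbb N\}$ put $f(0)=\delta_1$ and $f(1/n)=\sqrt n\,\delta_n$. It is classical that $0$ lies in the weak closure of this image [4], so the efficient infimum is $\{0\}$. Bounded subsets of the image are finite, and therefore no minimizing sequence exists.

At each $x$ the only finite sequential cluster value of $f$ is $f(x)$, so $f$ is lower semicontinuous in the sense of [9]. Thus the selection of a sequence in the proof of [9, Theorem 1] needs a further hypothesis.

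For convex sets the question can be scalarized, provided that we admit weights from $V^{**}$. For $E\subset Y$, $y\in\operatorname{cl}_\tau E$ and $\varphi\in V^{**}$, put

$$\rho_E(y)=\inf\{r>0:y\in\operatorname{cl}_\tau(E\cap rB_Y)\},\qquad\operatorname{sc}^-_E\varphi(y)=\sup_U\ \inf_{z\in E\cap U}\varphi(z).$$

Here $U$ runs over the convex $\tau$-open neighbourhoods of $y$, and $\inf\emptyset=+\infty$.

**Proposition 1.** *Let $E\subset\Lambda$ be convex and let $y\in\operatorname{cl}_\tau E$. Then*

$$\rho_E(y)=\sup_{\|\varphi\|\le1}\operatorname{sc}^-_E\varphi(y). \tag{3.1}$$

*Moreover, $y\in E^{(1)}$ if and only if $\operatorname{sc}^-_E\varphi(y)<\infty$ for every $\varphi\in\Lambda^+$. If $V$ is cofinal, then $\rho_E(y)\le C\|y\|$.*

*Proof.* By definition, $\rho_E(y)=\sup_U\operatorname{dist}(0,E\cap U)$. Since $E\cap U$ is convex, the separation theorem gives

$$\operatorname{dist}(0,E\cap U)=\sup_{\|\varphi\|\le1}\ \inf_{E\cap U}\varphi.$$

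Interchanging the suprema proves (3.1), and with it the necessity of the stated condition.

Conversely, let $\rho_E(y)=\infty$. By (3.1) and (2.2) there are $\psi_n\in\Lambda^+$ with $\|\psi_n\|\le\gamma$ and $\operatorname{sc}^-_E\psi_n(y)\ge4^n$. The functional $\psi=\sum_n2^{-n}\psi_n\in\Lambda^+$ majorizes each $2^{-n}\psi_n$ on $E$. Hence $\operatorname{sc}^-_E\psi(y)=\infty$.

Finally, let $V$ be cofinal and $\|\varphi\|\le1$. Choose $v\in V$ with $\varphi\preceq v$ and $\|v\|\le C$. Since $v$ is $\tau$-continuous, $\operatorname{sc}^-_E\varphi(y)\le\langle y,v\rangle\le C\|y\|$. □

**Theorem 1.** *Let the problem (1.1) be convex and bounded below by $b$. Let $E$ be its upper image and let $y\in\operatorname{Inf}f(X_\partial)$.*

*(i) The point $y$ is reached by a minimizing sequence if and only if $\operatorname{sc}^-_E\varphi(y)<\infty$ for every $\varphi\in\Lambda^+$.*

*(ii) If $V$ is cofinal, then $y$ is reached by a minimizing sequence satisfying*

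$$\limsup_{k\to\infty}\|f(x_k)-b\|\le\gamma C\|y-b\|.$$

*Proof.* After a translation we may assume $b=0$, so that $E\subset\Lambda$. If $y$ is reached, then $y\in E^{(1)}$.

Conversely, suppose $\rho_E(y)<\infty$. By (F1) there are $y_k\in E$ with $y_k\xrightarrow{\tau}y$ and $\|y_k\|\le\rho_E(y)+1/k$. Choose $x_k$ with $0\le f(x_k)\le y_k$. By (2.1), $\|f(x_k)\|\le\gamma\|y_k\|$. Every cluster point of this bounded sequence lies in $\operatorname{cl}_\tau f(X_\partial)\cap(y-\Lambda)=\{y\}$. Hence $f(x_k)\xrightarrow{\tau}y$. Both assertions now follow from Proposition 1. □

**Corollary 1.** *Let $V$ be cofinal and let $X_\partial$ be sequentially $\sigma$-compact. Then every convex problem on $X_\partial$ that is bounded below has a generalized solution. If $f$ is also $(\Lambda,\sigma\times\tau)$-lower semicontinuous in the sense of [9], the problem has an efficient solution.*

*Proof.* The efficient infimum is non-empty, so there is a minimizing sequence. A subsequence converges to a generalized solution $x^*$. At a generalized solution, the lower semicontinuity of [9, Definitions 5 and 7] requires $f(x^*)\in\operatorname{Inf}f(X_\partial)$. □

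## 4. Linear problems without minimizing sequences and their iterated relaxation

Let $T:\ell^2\to Y$ be a bounded linear operator with $T(\ell^2_+)\subset\Lambda$, and let $c\in\ell^2$ have strictly positive coordinates. For $A\subset\mathbb N$ consider the linear problem

$$\text{Realize }\operatorname{Inf}T(X_A),\qquad X_A=\Big\{x\in\ell^2_+:\ \sum_ic_ix_i=1,\ \ x_i=0\ \ \forall i\notin A\Big\}. \tag{4.1}$$

For $A\ne\emptyset$ it is convex and bounded below. Put $z_i=T\delta_i/c_i$ and $Z_A=\operatorname{conv}\{z_i:i\in A\}$. Truncating and renormalizing elements of $X_A$, we see that

$$Z_A\subset T(X_A)\subset\operatorname{cl}_\tau Z_A. \tag{4.2}$$

We regard the sets $A$ as points of the Cantor space $2^{\mathbb N}$. A *non-limit* ordinal is zero or a successor.

**Theorem 2.** *Suppose that $V$ is not cofinal. Then there exist $T$ and $c$ as above, with $T$ compact, and an infinite planar polygonal line $\Gamma=\bigcup_n[u_n,u_{n+1}]\subset\Lambda$ with the following properties.*

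*(i) For every sequence $\{\beta_n\}$ of countable non-limit ordinals there is $A\subset\mathbb N$ such that $S=T(X_A)$ satisfies $\operatorname{Inf}S=\Gamma$ and*

$$u_n\in S^{(\alpha)}\iff\alpha\ge\beta_n.$$

*An inner point of $[u_n,u_{n+1}]$ belongs to $S^{(\alpha)}$ if and only if $\alpha\ge\max(\beta_n,\beta_{n+1})$. The convex set $S+\Lambda$ has order $\sup_n\beta_n$.*

*(ii) The set $\{A\subset\mathbb N:u_1\in\operatorname{Inf}T(X_A)\}$ is complete coanalytic. In particular, it is not Borel.*

We first describe the construction and prove two lemmas. Fix $\varphi\in\Lambda^+$ as in Lemma 1, and fix any $e\in\Lambda\setminus\{0\}$.

**The polygonal line.** By (2.4), the cone $\Lambda$ is not contained in a finite-dimensional space. Take a plane $\Pi$ spanned by two elements of $\Lambda$. The closed pointed cone $\Lambda\cap\Pi$ is generated by a basis $e_1,e_2$ of $\Pi$, and in this basis the order on $\Pi$ is coordinatewise. Put

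$$u_n=ne_1+\tfrac1ne_2,\qquad\Gamma=\bigcup_{n\geq1}[u_n,u_{n+1}],\qquad L=\Gamma+(\Lambda\cap\Pi).$$

The line $\Gamma$ is the graph of a strictly decreasing convex function on $[1,\infty)$, and $L$ is its epigraph. So $L$ is closed and convex, and distinct points of $\Gamma$ are incomparable. It follows that $\Gamma+\Lambda=L+\Lambda$ is convex and has $\Gamma$ as its set of minimal elements.

The set $\Gamma+\Lambda$ is $\tau$-closed. Indeed, if $y_k\xrightarrow{\tau}y$ and $y_k\ge g_k\in\Gamma$, then $\{g_k\}$ is bounded by (2.1). Any of its cluster points lies in $\Gamma\cap(y-\Lambda)$, and (F2) applies.

**The tree of vectors.** Let $\mathbb T$ be the set of non-empty finite sequences $s=(s_1,\dots,s_l)$ of positive integers. The sequences $(n)$ of length one are *roots*. Appending $k$ to $s$ gives its *child* $sk$, and $\operatorname{Ch}(s)$ is the set of all children of $s$. Fix a bijection $N:\mathbb T\to\mathbb N$.

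We define $q_s,r_s\in\Lambda$ as follows. Put

$$q_{(n)}=u_n,\qquad q_{(n,k)}=e/k,\qquad r_{(n)}=0.$$

For each $s$ of length at least two, use (2.4) to choose $r_s$ and the vectors $q_{sk}$ so that

$$q_{sk}\xrightarrow{\tau}r_s\ \ (k\to\infty),\qquad\|r_s\|\le1/N(s),\qquad\varphi(q_{sk})\ge N(s).$$

Let $w_s$ be the sum of $q_t$ over all non-empty initial segments $t$ of $s$, including $s$ itself. Let $z_s=w_s+r_s$. Since $z_{sk}=w_s+q_{sk}+r_{sk}$, we have

$$z_{sk}\xrightarrow{\tau}z_s\ \ (k\to\infty),\qquad z_{(n)}=u_n,\qquad0\le w_s\le w_{sk},\qquad w_s\le z_s. \tag{4.3}$$

Identify $\mathbb T$ with $\mathbb N$ by means of $N$. Choose $c_s>0$ with $\sum_sc_s(1+\|z_s\|)<\infty$ and put

$$Tx=\sum_sc_sx_sz_s.$$

This operator is compact and positive, and $T\delta_s/c_s=z_s$.

For $A\subset\mathbb T$ put

$$A'=A\cup\{s:\ sk\in A\text{ for infinitely many }k\}.$$

Let $A^{[\alpha]}$ be the transfinite iterates of this operation, with $A^{[0]}=A$ and unions at limit stages. As $\mathbb T$ is countable, $A^{[\omega_1]}$ is stable under the operation.

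Finally, let $H(A)$ be the set of all $y\in Y$ for which there is a probability measure $\mu$ on $\mathbb T$, concentrated on $A$, such that

$$y\ge\sum_{s\in F}\mu(s)w_s\qquad\text{for every finite }F\subset\mathbb T. \tag{4.4}$$

Taking $\mu(s)=c_sx_s$, we see that $T(X_A)+\Lambda\subset H(A)$.

The next lemma says that one passage to sequential limits moves mass at most one level towards the roots.

**Lemma 2.** *For every $A\subset\mathbb T$ we have $H(A)^{(1)}\subset H(A')$.*

*Proof.* Let $y_j\in H(A)$ with measures $\mu_j$, and let $y_j\xrightarrow{\tau}y$.

Partition $\mathbb T$ into *blocks*, namely the singletons $\{(n)\}$ and the sets $\operatorname{Ch}(s)$. Put $\psi=\varphi+\lambda_0\in\Lambda^+$, and for a block $B$ put $m(B)=\inf_{s\in B}\psi(w_s)$. The blocks $\{(n)\}$ and $\operatorname{Ch}((n))$ have $m\ge n\langle e_1,\lambda_0\rangle$. If $s$ is not a root, then $m(\operatorname{Ch}(s))\ge N(s)$. So only finitely many blocks have $m(B)$ below any given level. By (4.4) and (F1),

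$$\sup_j\sum_Bm(B)\mu_j(B)\le\sup_j\psi(y_j)<\infty. \tag{4.5}$$

Pass to a subsequence along which $\mu_j(s)\to a(s)$ and $\mu_j(\operatorname{Ch}(s))\to g(s)$ for all $s$. By (4.5), the mass outside a large finite family of blocks is small uniformly in $j$. Therefore

$$\sum_na((n))+\sum_sg(s)=1.$$

Put $d(s)=g(s)-\sum_ka(sk)$, which is non-negative by Fatou's lemma. Then $\mu=a+d$ is a probability measure. If $a(s)>0$, then $s\in A$. If only finitely many children of $s$ belong to $A$, then $d(s)=0$. Hence $\mu$ is concentrated on $A'$.

It remains to verify (4.4) for $y$ and $\mu$. Let $G\subset\mathbb T$ be finite and let $p\in\mathbb N$. Using $w_{sk}\ge w_s$ and the closedness of $\Lambda$, we obtain

$$y_j\ge\sum_{n\le p}\mu_j((n))u_n+\sum_{s\in G}\Big[\sum_{k\le p}\mu_j(sk)w_{sk}+\Big(\sum_{k>p}\mu_j(sk)\Big)w_s\Big].$$

As $j\to\infty$, the last coefficient tends to $g(s)-\sum_{k\le p}a(sk)\ge d(s)$. Thus

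$$y\ge\sum_{n\le p}a((n))u_n+\sum_{s\in G}\Big[\sum_{k\le p}a(sk)w_{sk}+d(s)w_s\Big].$$

Given a finite $F$, let $G$ contain $F$ and the parents of its elements, and let $p$ exceed all their entries. The right-hand side then majorizes $\sum_{s\in F}\mu(s)w_s$. □

Let $\Gamma(A)$ be the union of the vertices $u_n$ with $(n)\in A$ and the segments $[u_n,u_{n+1}]$ with $(n),(n+1)\in A$.

**Lemma 3.** *Let $Z_A\subset S\subset H(A)$. Then $\operatorname{cl}_\tau S\subset\Gamma+\Lambda$, and for every ordinal $\alpha$*

$$Z_{A^{[\alpha]}}\subset S^{(\alpha)}\subset H(A^{[\alpha]}),\qquad\Gamma\cap S^{(\alpha)}=\Gamma(A^{[\alpha]}). \tag{4.6}$$

*If $A^{[\omega_1]}$ contains all the roots, then $\operatorname{Inf}S=\Gamma$.*

*Proof.* By (4.3), $Z_{A'}\subset(Z_A)^{(1)}$ for every $A$. Together with Lemma 2 and transfinite induction, this gives the inclusions in (4.6). The first of them yields $\Gamma(A^{[\alpha]})\subset\Gamma\cap S^{(\alpha)}$.

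Now let $y$ and $\mu$ satisfy (4.4), and put $\nu_n=\mu\{s:s_1=n\}$. We have $w_s\ge u_{s_1}$ for all $s$, and $w_t\ge u_{t_1}+e/t_2$ when $t$ is not a root. By (2.1), the series $u=\sum_n\nu_nu_n$ converges in $\Pi$. Its sum lies in the closed convex set $L$, and

$$y\ge u,\qquad y\ge u+\frac{\mu(t)}{t_2}\,e\quad\text{for every }t\text{ that is not a root}. \tag{4.7}$$

In particular $H(A)\subset\Gamma+\Lambda$, which proves the first assertion.

Suppose in addition that $y\in[u_n,u_{n+1}]$. Since $y$ is minimal in $\Gamma+\Lambda$, (4.7) shows that $y=u$ and that $\mu$ is concentrated on roots. All vertices other than $u_n$ and $u_{n+1}$ lie strictly on one side of the line through these two. Hence $\mu$ is concentrated on $\{(n),(n+1)\}$, and its two masses are the barycentric coordinates of $y$. Consequently $\Gamma\cap H(A^{[\alpha]})\subset\Gamma(A^{[\alpha]})$, which completes (4.6).

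If all roots lie in $A^{[\omega_1]}$, then $\Gamma\subset\operatorname{cl}_\tau S\subset\Gamma+\Lambda$. So $\operatorname{Inf}S=\Gamma$. □

*Proof of Theorem 2.* We proceed in three steps.

**Step 1.** For each $s\in\mathbb T$ and each countable non-limit $\beta$, we construct a set $A(s,\beta)$ of extensions of $s$, possibly including $s$, such that

$$s\in A(s,\beta)^{[\alpha]}\iff\alpha\ge\beta.$$

Note that whether $s$ belongs to $A^{[\alpha]}$ depends only on the elements of $A$ that extend $s$.

Put $A(s,0)=\{s\}$ and $A(s,\eta+1)=\bigcup_kA(sk,\eta_k)$. Here $\eta_k=\eta$ if $\eta$ is non-limit. Otherwise $\{\eta_k\}$ is a strictly increasing sequence of successor ordinals with supremum $\eta$. In either case, finitely many children of $s$ are present at each stage before $\eta$, and all are present at stage $\eta$. So $s$ first appears at stage $\eta+1$.

**Step 2.** We prove (i). Take $A=\bigcup_nA((n),\beta_n)$. The assertions about $S=T(X_A)$ follow from Lemma 3.

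The lemma also applies to $E=S+\Lambda$. The derived sets of $E$ are stable under addition of $\Lambda$. Hence $\operatorname{cl}_\tau E=\Gamma+\Lambda$, and $E^{(\alpha)}=\Gamma+\Lambda$ exactly when $\Gamma\subset E^{(\alpha)}$. By (4.6), this means $\alpha\ge\sup_n\beta_n$.

**Step 3.** We prove (ii). Let $\mathcal E$ be the set in question. By Lemma 3, the minimality of $u_1$ in $\Gamma+\Lambda$, and (2.3),

$$A\in\mathcal E\iff u_1\in\operatorname{cl}_\tau T(X_A)\iff(1)\in A^{[\omega_1]}.$$

By (4.2) and the separation theorem, the middle condition says that

$$\inf_{s\in A}\langle z_s-u_1,v\rangle\le0\qquad\forall v\in V.$$

The inequality is a Borel condition on $(A,v)$, and $V$ is Polish. So $\mathcal E$ is coanalytic.

A *tree* is a set of finite sequences of positive integers, the empty sequence allowed, that is closed under initial segments. The trees without an infinite branch form a complete coanalytic set [7, Theorem 27.1]. For a tree $R$, let $R^\uparrow$ consist of the sequences that majorize, coordinatewise, an element of $R$ of the same length. By König's lemma, $R^\uparrow$ has an infinite branch only if $R$ has one. Put

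$$A_R=\{(1,s_1,\dots,s_l):\ l\ge0,\ (s_1,\dots,s_l)\notin R^\uparrow\}.$$

The map $R\mapsto A_R$ is continuous, because each sequence majorizes only finitely many others.

Suppose $A_R\notin\mathcal E$. Then $(1)\notin A_R^{[\omega_1]}$, and every node outside $A_R^{[\omega_1]}$ has a child outside this set. This produces an infinite branch of $R^\uparrow$. Hence $R$ has an infinite branch.

Conversely, let $(\xi_i)$ be an infinite branch of $R$. Consider the set

$$\{(1,s_1,\dots,s_l):\ l\geq 0,\ s_i\ge\xi_i\ \ \forall i\le l\}.$$

It contains $(1)$, is disjoint from $A_R$, and contains all but finitely many children of each of its elements. By induction it is disjoint from every $A_R^{[\alpha]}$. So $A_R\notin\mathcal E$.

Thus $A_R\in\mathcal E$ exactly when $R$ has no infinite branch, and $\mathcal E$ is complete coanalytic. □

## 5. The dichotomy for objective spaces and the orders of convex sets

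We can now state the main result.

**Theorem 3.** *Let $V$ be a separable Banach space. Let $Y=V^*$ carry the weak-∗ topology $\tau$ and be ordered by a $\tau$-closed normal convex cone $\Lambda$. The following assertions are equivalent.*

*(a) $V$ is cofinal in $V^{**}$.*

*(b) In every convex problem bounded below, every point of the efficient infimum is reached by a minimizing sequence.*

*(c) Every problem with a $\Lambda$-convex objective bounded below, on a non-empty bounded closed convex subset of a reflexive space, has a generalized solution for the weak topology $\sigma$.*

*(d) There is a countable ordinal $\alpha$ such that $T(X_A)^{(\alpha)}$ meets $\operatorname{Inf}T(X_A)$ for every linear problem (4.1) with $A\ne\emptyset$.*

*(e) For all $T$ and $c$ as in (4.1) and every $y\in Y$, the set $\{A\subset\mathbb N:y\in\operatorname{Inf}T(X_A)\}$ is Borel.*

*Proof.* Theorem 1 gives (a)⇒(b). Assertion (b) implies (c) by weak sequential compactness, and it implies (d) with $\alpha=1$.

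We next show (a)⇒(e). Let $Q\subset Y$ be non-empty and $\tau$-compact. Fix $\rho>C\sup_{z\in Q}\|z\|$ and a metric for $\tau$ on $\rho B_Y$. By Proposition 1, $\operatorname{cl}_\tau Z_A$ meets $Q$ if and only if $Z_A\cap\rho B_Y$ is at distance zero from $Q$. For each $j$, the condition that this distance is less than $1/j$ is witnessed by a finite subset of $A$, so it is open in $A$. Hence

$$\{A:\operatorname{cl}_\tau Z_A\cap Q\ne\emptyset\}$$

is a $G_\delta$ set. By (4.2), $y\in\operatorname{Inf}T(X_A)$ means that $\operatorname{cl}_\tau Z_A$ meets $\{y\}$ and misses $\{z:0\le z\le y,\ z\ne y\}$. The latter set is a countable union of $\tau$-compact sets. This proves (e).

Now suppose that (a) fails. Then (e) fails by Theorem 2(ii). Assertion (d) fails by Theorem 2(i), applied with all $\beta_n=\alpha+1$.

To refute (c), take the set $A$ from Step 2 with all $\beta_n=2$. Let $X_\partial$ be the closed unit ball of $\ell^2$. Choose an algebraic affine basis $\mathcal B\subset X_\partial$ of $\ell^2$, with barycentric coordinates $\xi_a$ for $a\in\mathcal B$, and choose a surjection $\pi:\mathcal B\to A$. Define

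$$f(x)=\sum_{a\in\mathcal B}|\xi_a(x)|\,z_{\pi(a)}.$$

The sum is finite for each $x$, and $f$ is $\Lambda$-convex with values in $\Lambda$. Since $\sum_a|\xi_a(x)|\ge1$, we have $f(X_\partial)\subset Z_A+\Lambda\subset H(A)$. Evaluating $f$ at convex combinations of points of $\mathcal B$ gives $Z_A\subset f(X_\partial)$. By Lemma 3, the efficient infimum is $\Gamma$ and $\Gamma\cap f(X_\partial)^{(1)}=\emptyset$. So there is no minimizing sequence, and hence no generalized solution. □

*Remark 1.* Assertion (c) imposes no regularity on $f$, and the last counterexample uses this freedom. The counterexamples of Theorem 2 have a compact linear objective and closed convex, but unbounded, admissible sets.

Our last two results come from applying the construction to an auxiliary cone.

**Lemma 4.** *Let $V$ be separable and non-reflexive, and let $e\in Y$ and $\lambda\in V$ satisfy $\langle e,\lambda\rangle=1$. There is a $\tau$-closed normal convex cone $P=\mathbb R_+e+P_0$, with $\lambda=0$ on the cone $P_0$, such that $V$ is not cofinal for the order given by $P$.*

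*Proof.* Take $\varphi\in V^{**}\setminus V$. After adding a multiple of $\lambda$, we have $\varphi(e)=1$. By (F2), $\varphi$ is not sequentially $\tau$-continuous. So there is a $\tau$-null sequence $\{p_k\}$ with $\inf_k|\varphi(p_k)|>0$. Subtract the norm-null sequence $\langle p_k,\lambda\rangle e$, discard finitely many terms and rescale. We may then assume that $\langle p_k,\lambda\rangle=0$ and $\varphi(p_k)=1$ for $k\geq1$.

Put $p_0=e$ and

$$P=\Big\{\sum_{k\ge0}a_kp_k:\ a\in\ell^1_+\Big\},$$

and let $P_0$ correspond to $a_0=0$. For $y=\sum_ka_kp_k\in P$ we have $\varphi(y)=\|a\|_1$ and $\|y\|\le\varphi(y)\sup_k\|p_k\|$. Hence $P$ is normal, and bounded sequences in $P$ have bounded coefficient sequences in $\ell^1$.

Since $\{p_k\}$ is $\tau$-null, the map $a\mapsto\sum_ka_kp_k$ is weak-∗ continuous on $\ell^1=c_0^*$. So $P$ is sequentially $\tau$-closed, and it is $\tau$-closed by (F2). A majorant $v\in V$ of $\varphi$ on $P$ would give $1\le\langle p_k,v\rangle\to0$, which is impossible. □

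Definition 2 makes sense in the dual of any Banach space, and we use it in that generality in the next statement. The case of successor ordinals is the theorem of [13].

**Corollary 2.** *Let $W$ be a non-reflexive real Banach space. For every countable ordinal $\alpha$, limit ordinals included, $W^*$ contains a convex set of order $\alpha$.*

*Proof.* Choose a separable non-reflexive closed subspace $V\subset W$, and write $\alpha=\sup_n\beta_n$ with non-limit $\beta_n$. By Lemma 4 and Theorem 2(i), there is a convex set $E\subset V^*$ of order $\alpha$.

Let $J:W^*\to V^*$ be the restriction map. We claim that $(J^{-1}S)^{(1)}=J^{-1}(S^{(1)})$ for every $S\subset V^*$. The inclusion "⊂" follows from the continuity of $J$.

Conversely, let $y_k\in S$ and $y_k\xrightarrow{\tau}Jw$. Extend the functionals $y_k-Jw$ to a bounded sequence $\{h_k\}\subset W^*$, and let $h$ be a weak-∗ cluster point of it. Then $Jh=0$, and $w$ is a cluster point of the bounded sequence $w+h_k-h\in J^{-1}S$. This proves the claim.

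By induction the identity holds for all derived sets. Since $J$ is surjective and weak-∗ continuous, $J^{-1}E$ has order $\alpha$. □

Example 3 shows that convexity cannot be omitted from Theorem 3(b). The lower bound cannot be omitted in any non-reflexive space either, even a cofinal one.

**Corollary 3.** *In the setting of Theorem 3, let $V$ be non-reflexive and let $\Lambda\ne\{0\}$. For every countable $\alpha$ there is a convex set $S\subset Y$ whose efficient infimum is non-empty and disjoint from $S^{(\alpha)}$.*

*Proof.* Choose $e\in\Lambda$ with $\langle e,\lambda_0\rangle=1$, and take $P$ from Lemma 4 with $\lambda=\lambda_0$. Carry out the construction of Section 4 for the ordering cone $P$, with this vector $e$. Put $A=A((1),\alpha+1)$ and $S=Z_A+P$.

By (4.6), $\operatorname{cl}_\tau S=u_1+P$. The $\Lambda$-minimal elements of this set are exactly the points of $u_1+P_0$. Indeed, these points minimize $\lambda_0$, and any other point can be decreased by a positive multiple of $e$.

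Let $y\in S^{(\alpha)}$. The set $A^{[\alpha]}$ consists of proper extensions of $(1)$. So (4.6) and (4.7) give $y\in u_1+\varepsilon e+P$ for some $\varepsilon>0$. Hence $\langle y-u_1,\lambda_0\rangle>0$, and $y\notin u_1+P_0$. □
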